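\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\IEEEoverridecommandlockouts
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Wh}{\hat{W}}
\newcommand{\Wt}{\tilde{W}}
\newcommand{\vt}{\vartheta}

\title{\LARGE \bf Sign-Switched Critic Updates for Integral Reinforcement Learning: Global Convergence under State Coverage and a Characterization of Convergent Memoryless Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Critic-only learning controllers are usually tuned by gradient descent on the Hamilton-Jacobi-Bellman (HJB) error, with a constant or a variable gain. This paper determines which update directions lead to the optimal critic. The setting is a deterministic input-constrained system with a discounted cost, a linearly parametrized critic, and data that persistently cover a compact region but may come from any input. A law is presented that takes a gradient step on negative errors and a sufficiently slower temporal-difference step on positive errors. For short reinforcement intervals it converges exponentially from every initial weight, without the drift dynamics, to a residual set proportional to the approximation error. The region must be invariant, or be a sublevel set of a known Lyapunov function of the ideal closed loop. These two directions are then shown to be necessary. Consider any continuous vector function of the instantaneous error, features and regressor that vanishes at zero error and reduces the error at rest. If, with at least three neurons, it can approach the ideal weights for every exactly representable problem and all covering data, then it is the sign-switched law up to one positive definite matrix and a scalar gain. A discrete-time version has an explicit dimension-free bound under exact representability and bounded concentrability.
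\end{abstract}

\section{Introduction}
Adaptive dynamic programming represents the solution of the Hamilton-Jacobi-Bellman (HJB) equation by a critic neural network (NN) and adjusts its weights from data \cite{abu,vam}. Integral reinforcement learning (IRL) does this without the drift dynamics, and has been applied to tracking with bounded inputs \cite{mod}. To dispense with the actor NN and with an initial stabilizing policy, a Lyapunov-based term was added to the critic update in \cite{die,liu}. Mishra and Ghosh \cite{mis} brought this term into IRL and let the gain of the gradient descent vary with the HJB error, in order to shrink the residual set.

The guarantee in \cite{mis} is ultimate boundedness, with bounds that do not vanish with the approximation error. It leaves open whether the critic finds the optimal value function even when it can represent it exactly. The obstacle is that the HJB error is concave in the weights, so its square need not be convex. Difficulties with related analyses are discussed in \cite{osi}.

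The search for a reliably convergent critic update goes back at least to \cite{bai,wer}. Temporal-difference (TD) updates can diverge on off-policy data \cite{bai} and can settle on a poor policy although the optimal critic is representable \cite{gop}. For gradient descent on the Bellman error, the general guarantee is stationarity \cite{lee}. A different route uses the fact that the value function is the largest function satisfying the Bellman inequality. This leads to approximate linear programming \cite{def} and convex Q-learning \cite{meh,lu}, which replace the error-driven update by a constrained program. The same classical fact underlies the present work. Step sizes that depend on the sign of the error were used in \cite{mih} for risk sensitivity. Here the sign selects the \emph{direction} of the step.

Prompted by the variable gain of \cite{mis}, this paper lets both the gain and the direction vary, and asks which choices work. The contributions are the following.
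\begin{itemize}
\item A sign-switched critic-only IRL law is globally exponentially convergent, up to a residual set linear in the approximation error (Theorem \ref{th:exp}). This needs a short reinforcement interval, a small ratio between two constant rates, and persistent coverage of a region that is invariant or is described by a known Lyapunov function.
\item With at least three neurons, every regular memoryless law that converges for all covering data uses the same two directions (Theorem \ref{th:uni}). No gradient structure, linearity or symmetry is assumed of the law. In particular, no continuous scalar gain repairs gradient descent or TD learning for such data.
\item For deterministic discrete-time systems with an exactly representable action-value function, independent samples and bounded concentrability, the law has an explicit rate (Theorem \ref{th:dt}).
\end{itemize}
Section \ref{sec:pre} states the problem. Section \ref{sec:law} presents the law and proves its stability and its necessity. Section \ref{sec:res} contains examples and the discrete-time result, and Section \ref{sec:con} concludes.

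\section{Tracking problem and critic approximation}\label{sec:pre}
\subsection{Preliminaries}
For a plant $\dot x=f(x)+g(x)u$ and a reference $\dot x_d=H(x_d)$, the augmented state $z=(x-x_d,x_d)$ of \cite{mod} obeys
\begin{equation}
\dot z=F(z)+G(z)u,\qquad u\in\mathcal U=[-u_m,u_m]^m .
\label{eq:sys}
\end{equation}
Here $F$ and $G$ are locally Lipschitz, and only $G$ is known. The cost is $\int_0^\infty e^{-\gamma t}[Q(z)+U(u)]dt$, where $\gamma>0$, $Q\ge0$ is continuous and, as in \cite{abu},
\[
U(u)=2u_m\sum_{i=1}^m R_i\int_0^{u_i}\tanh^{-1}(\nu/u_m)\,d\nu
\]
with $R=\mathrm{diag}(R_i)\succ0$. For a real number $a$, write $a_+=\max(a,0)$ and $a_-=\max(-a,0)$.

\subsection{Approximation by a single NN}
The critic is $\Wh^T\vt(z)$, with a $C^1$ feature vector $\vt(z)\in\R^N$. Put
\[
\sigma_0(z,u)=\nabla\vt(z)\big(F(z)+G(z)u\big)-\gamma\vt(z).
\]
The HJB error is
\begin{equation}
e(z,\Wh)=\min_{u\in\mathcal U}\big[Q(z)+U(u)+\Wh^T\sigma_0(z,u)\big],
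\label{eq:err}
\end{equation}
and the minimum is attained at
\[
\hat u(z,\Wh)=-u_m\tanh\Big(\frac{1}{2u_m}R^{-1}G^T\nabla\vt^T\Wh\Big).
\]
The regressor $\sigma(z,\Wh)=\sigma_0(z,\hat u)$ is the gradient of $e$ in $\Wh$. For a known $C^1$ function $L$, put $\Sigma_0(z,u)=\nabla L^T(F+Gu)$ and $\Sigma(z,\Wh)=\Sigma_0(z,\hat u)$.

\begin{assumption}\label{as:reg}
\textnormal{The region $\Omega=\{z\in\mathcal Z:L(z)\le1\}$ is compact, where $\mathcal Z$ is a closed set that is forward invariant under every input. The components of $\vt$ are linearly independent on $\Omega$.}
\end{assumption}

\begin{assumption}\label{as:ide}
\textnormal{There are ideal weights $W$, with $\|W\|\le W_M$, such that $|e(z,W)|\le\epsilon$ and $\Sigma(z,W)\le0$ on $\Omega$. Moreover, $\Sigma(z,W)\le-\varsigma<0$ at the points of $\Omega$ where $L=1$.}
\end{assumption}

If $\Omega$ is itself invariant under every input, take $L\equiv0$. Otherwise $L$ plays the role of the Lyapunov function assumed in \cite{die,liu,mis}, and the plant may be open-loop unstable. The function $L$ may be constant away from the boundary, so perfect tracking is not presumed.

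Integrating \eqref{eq:err} along trajectories shows that $W^T\vt$ is within $\epsilon/\gamma$ of the optimal cost over trajectories that stay in $\Omega$. If $\epsilon=0$, then $\hat u(\cdot,W)$ is optimal among them. Throughout, $\Wt=\Wh-W$ and $\tilde V=\Wt^T\vt$.

\section{Sign-switched Integral Reinforcement Learning}\label{sec:law}
\subsection{Integral form of the learning signals}
A \emph{sample} is a piece of trajectory in $\Omega$ of duration $T$, together with its input $u$. Parametrize it by $s\in[0,T]$ and let $\langle\cdot\rangle$ be the average with weight $e^{-\gamma s}/c_T$, where $c_T=\int_0^Te^{-\gamma s}ds$. At the current weights, define
\[
\hat e=\langle e\rangle,\qquad\hat\sigma=\langle\sigma\rangle,\qquad\hat\Sigma=\langle\Sigma\rangle .
\]
With $\Delta\vt=e^{-\gamma T}\vt(z(T))-\vt(z(0))$, and $\Delta L$ defined likewise,
\begin{align*}
\hat\sigma&=\Delta\vt/c_T+\langle\nabla\vt\,G(\hat u-u)\rangle,\\
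\hat e&=\langle Q+U(\hat u)\rangle+\Wh^T\hat\sigma,\\
\hat\Sigma&=\Delta L/c_T+\langle\gamma L+\nabla L^TG(\hat u-u)\rangle .
\end{align*}
Thus $F$ is not needed. The terms in $\hat u-u$ are the usual off-policy correction \cite{jia}. When they vanish, $\hat e$ and $\hat\sigma$ are the signals of \cite{mod,mis} divided by $c_T$. The quantities $\vt$ and $\tilde V$ of a sample are evaluated at its end point. For $T=0$ a sample is a point and the signals are the instantaneous ones.

The data are a measurable family $\mu_t$ of measures on samples, each of mass at most one. In online learning $\mu_t$ is a unit mass at the latest sample. With experience replay it is spread over stored samples. The data may depend on the past weights in any way.

\begin{assumption}\label{as:cov}
\textnormal{For every $\delta>0$ there are $\tau(\delta),S(\delta)>0$ such that, for every $z\in\Omega$ and every time interval $I$ of length $|I|\ge S(\delta)$,
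\[
\int_I\mu_t\{\text{samples ending within $\delta$ of $z$}\}\,dt\ge\tau(\delta)|I| .
\]}
\end{assumption}

The pair of functions $(\tau,S)$ is called the \emph{coverage profile}. This is a condition on the states visited, and it is more demanding than the usual persistent excitation of the regressor. Section \ref{sec:ex} shows that the latter is not enough. Whether one trajectory can provide coverage depends on the controllability of the plant.

\subsection{Online sign-switched update law}
For constants $\alpha>0$ and $\kappa\in(0,1]$, the proposed law is
\begin{equation}
\dot{\Wh}=\alpha\!\int\!\Big[\hat e_-\hat\sigma+\kappa\hat e_+\vt+\kappa(1+\|\Wh\|)\hat\Sigma_+\vt\Big]d\mu_t .
\label{eq:law}
\end{equation}
Its terms act as follows when $\epsilon=0$.
\begin{itemize}
\item The first term is gradient descent on $\hat e^2/2$, used only when the error is negative. It never increases $\|\Wt\|$, and it drives the critic below the optimal cost.
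\item The second term is a TD step, used only when the error is positive. It raises the critic at the sampled state. This decreases $\|\Wt\|$ when the critic is too low there, which is why it is made the slower term.
\item The third term also raises the critic, wherever the current policy would increase $L$. It is absent when $L\equiv0$.
\end{itemize}

\subsection{Stability proof of the update law}
\begin{theorem}\label{th:exp}
Let Assumptions \ref{as:reg}--\ref{as:cov} hold and let $\alpha>0$. There are $T_0,\kappa_0,c,\bar C>0$ such that, for $0\le T\le T_0$, $0<\kappa\le\kappa_0$ and every initial weight, the law \eqref{eq:law} satisfies
\begin{equation}
\|\Wt(t)\|\le\bar C\max\big\{e^{-c\kappa t}\|\Wt(0)\|,\ \epsilon/\kappa\big\},\quad t\ge0 .
\label{eq:exp}
\end{equation}
The constants depend only on $F,G,U,\gamma,\vt,L,\Omega,W_M,\varsigma,\alpha$ and the coverage profile.
\end{theorem}

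Two lemmas are needed. The first combines concavity with the maximum principle.

\begin{lemma}\label{le:max}
Let $\hat\sigma^*=\langle\sigma(\cdot,W)\rangle$. Every sample satisfies
\begin{equation}
\Wt^T\hat\sigma-\epsilon\le\hat e\le\Wt^T\hat\sigma^*+\epsilon .
\label{eq:san}
\end{equation}
For $w\in\R^N$, let $M^\pm=\max_\Omega(\pm w^T\vt)$ be attained at $z^\pm$. There is a constant $C_1$ such that, for all $w$ and all $u\in\mathcal U$,
\begin{align}
w^T\sigma(z^+,W)&\le-\gamma M^+,\label{eq:zp}\\
w^T\sigma_0(z^-,u)+C_1\|w\|\,\Sigma_0(z^-,u)_+&\ge\gamma M^- .\label{eq:zm}
\end{align}
\end{lemma}

\begin{proof}
Insert the minimizer for $W$ in the minimum \eqref{eq:err} for $\Wh$, and conversely. This gives
\[
\Wt^T\sigma(z,\Wh)\le e(z,\Wh)-e(z,W)\le\Wt^T\sigma(z,W),
\]
and averaging gives \eqref{eq:san}.

If $L(z)<1$ or $\Sigma_0(z,u)<0$, the constant input $u$ keeps the trajectory from $z\in\Omega$ in $\Omega$ for a short time. This applies to $u^*=\hat u(z,W)$ at every $z\in\Omega$. So the derivative of $w^T\vt$ along $F+Gu^*$ is nonpositive at $z^+$, which is \eqref{eq:zp}. At $z^-$ it also applies to $(u+\lambda u^*)/(1+\lambda)$ for every $\lambda>\Sigma_0(z^-,u)_+/\varsigma$. Hence
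\[
w^T\nabla\vt(F+Gu)\ge-\lambda w^T\nabla\vt(F+Gu^*)
\]
at $z^-$. Letting $\lambda$ decrease to its bound gives \eqref{eq:zm}.
\end{proof}

The second lemma is stated for a general law $\dot{\Wt}=\int(p+\kappa q)\,d\mu_t$, since it is used again for Theorem \ref{th:uni}. Let $\mathcal R\subset(0,\infty)$ be a set of radii. Suppose there are a constant $C$, a nondecreasing function $\omega\ge0$ with $\omega(0^+)=0$, and a positive function $\chi$ with the following properties. They are required for all samples, all $r\in\mathcal R$ with $r\ge\epsilon$, all $\|\Wt\|\le2r$ and all $\theta>0$.
\begin{itemize}
\item[(P1)] $\|p\|\le r\,\omega(\hat e_-/r)$, $\|q\|\le Cr$, and
\[
\Wt^Tp\le-\|p\|\hat e_-/C+Cr\epsilon,\qquad\Wt^Tq\le r^2\omega(\tilde V_+/r).
\]
\item[(P2)] If $\tilde V\ge\theta r$, $\hat e\le-\theta r$ and $2\epsilon\le\theta r$, then $\|p\|\ge\chi(\theta)r$.
\item[(P3)] If $\tilde V\le-\theta r$, $\Wt^T\hat\sigma+C_1r\hat\Sigma_+\ge\theta r$ and $2\epsilon\le\theta r$, then $\Wt^Tq\le-\chi(\theta)r^2$.
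\end{itemize}

\begin{lemma}\label{le:des}
Under Assumptions \ref{as:reg}--\ref{as:cov} and (P1)--(P3), there are $T_e,T_0,\kappa_0,c_1>0$ with the following property. Let $T\le T_0$, $\kappa\le\kappa_0$, $r\in\mathcal R$ and $\epsilon\le c_1\kappa r$. If $\|\Wt(t)\|\le r$, then $\|\Wt\|\le2r$ on $I=[t,t+T_e]$. If $\|\Wt(t)\|=r$, then $\|\Wt(t+T_e)\|\le(1-c_1\kappa)r$.
\end{lemma}

\begin{proof}
By linear independence there is $c_0>0$ with $\max(M^+,M^-)\ge c_0\|w\|$ for all $w$. Put $\gamma_1=\min(1,\gamma)/2$.

For each $\theta>0$ there is $\delta(\theta)>0$ with the following property. Suppose that $\|w\|=r$, and that $T$, $\epsilon/r$ and $\|\Wt-w\|/r$ are at most $\delta(\theta)$.
\begin{itemize}
\item[(a)] If $M^+\ge\theta r$, every sample ending within $\delta(\theta)$ of $z^+$ meets the premises of (P2) with $\gamma_1\theta$ in place of $\theta$.
\item[(b)] If $M^-\ge\theta r$, every sample ending within $\delta(\theta)$ of $z^-$ meets the premises of (P3) with $\gamma_1\theta$ in place of $\theta$.
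\end{itemize}
Indeed, velocities are bounded on $\Omega$, so the whole sample is close to $z^\pm$. Then (a) follows from \eqref{eq:san}, \eqref{eq:zp} and uniform continuity. For (b), $\sigma_0$ and $\Sigma_0$ are affine in $u$. So $\hat\sigma$ and $\hat\Sigma$ are close to $\sigma_0(z^-,\langle\hat u\rangle)$ and $\Sigma_0(z^-,\langle\hat u\rangle)$, uniformly in $\Wh$, and \eqref{eq:zm} applies.

The constants are chosen in the following order. Put $\delta_1=\delta(c_0)$ and $m_1=\tau(\delta_1)\chi(\gamma_1c_0)$. Take $\theta<c_0$ with $\omega(2\theta)\le m_1/2$. Take $\delta_2\le\min(\delta_1,\delta(\theta))$ with $\delta_2\max_\Omega\|\vt\|\le\theta$. Set $T_0=\delta_2$ and $T_e=\max(S(\delta_1),S(\delta_2))$. Take $\eta>0$ with
\begin{equation}
\begin{gathered}
\eta\le\tau(\delta_2)T_e\gamma_1\theta\,\chi(\gamma_1\theta),\\
T_e\,\omega(\sqrt\eta)+\sqrt\eta\le\delta_2/2 .
\end{gathered}
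\label{eq:eta}
\end{equation}
Finally, take $\kappa_0$ and $c_1$ small in terms of all these.

Consider the Lyapunov function $\frac12\|\Wt\|^2$. By (P1), its derivative is at most $C(c_1+2)\kappa r^2$ while $\|\Wt\|\le2r$. This proves the first claim.

Now let $w=\Wt(t)$ have norm $r$. Write $\iint$ for integration against $d\mu_s\,ds$ over $I$, and put $J=\iint\|p\|\hat e_-$. The increment $D$ of the Lyapunov function over $I$ satisfies
\begin{equation}
D\le-J/C+CT_ec_1\kappa r^2+\kappa\iint\Wt^Tq .
\label{eq:D}
\end{equation}

\textbf{Case (i)}: $J\ge\eta r^2$. The last term of \eqref{eq:D} is at most $2CT_e\kappa r^2$. Hence $D\le-\eta r^2/(2C)$.

\textbf{Case (ii)}: $J<\eta r^2$. Splitting the samples according to whether $\hat e_-\le\sqrt\eta\,r$ gives, throughout $I$,
\[
\|\Wt-w\|\le\big(T_e\,\omega(\sqrt\eta)+\sqrt\eta+CT_e\kappa\big)r\le\delta_2r .
\]
If $M^+\ge\theta r$, then (a), Assumption \ref{as:cov} and \eqref{eq:eta} would give $J\ge\eta r^2$. So $M^+<\theta r$. It follows that $M^-\ge c_0r$, and that $\tilde V\le2\theta r$ on $\Omega$ throughout $I$. Use (b) for the samples near $z^-$ and (P1) for the others:
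\[
\iint\Wt^Tq\le T_e\big(\omega(2\theta)-m_1\big)r^2\le-T_em_1r^2/2 .
\]
Hence $D\le-\kappa T_em_1r^2/4$.

In both cases $D\le-c_1\kappa r^2$, which gives the second claim.
\end{proof}

\emph{Proof of Theorem \ref{th:exp}:}
Take $\mathcal R=(0,\infty)$, $p=\alpha\hat e_-\hat\sigma$ and $q=\alpha k\vt$, where $k=\hat e_++(1+\|\Wh\|)\hat\Sigma_+$.

The regressors are bounded because $\mathcal U$ is bounded, so \eqref{eq:san} gives $|\hat e|\le Cr$. Since $\Sigma(\cdot,W)\le0$ and $\hat u$ is bounded and Lipschitz in $\Wh$, one has $\hat\Sigma_+\le C\min(1,\|\Wt\|)$. Thus $0\le k\le Cr$, after enlarging $C$. Also $\Wt^Tp\le\alpha\hat e_-(\epsilon-\hat e_-)$ by \eqref{eq:san}. This proves (P1).

Under the premises of (P2), $\Wt^T\hat\sigma\le-\theta r/2$. So $\|\hat\sigma\|\ge\theta/4$ and $\|p\|\ge\alpha\theta^2r/4$.

Under the premises of (P3), \eqref{eq:san} gives $\hat e_++C_1r\hat\Sigma_+\ge\theta r/2$. Also $\theta r\le|\tilde V|\le C(1+\|\Wh\|)$. So $k/r$ is bounded below by a positive function of $\theta$, and $\Wt^Tq\le-\alpha k\theta r$ gives (P3).

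Put $r_*=\epsilon/(c_1\kappa)$. By Lemma \ref{le:des} and induction,
\[
\|\Wt(jT_e)\|\le\max\{(1-c_1\kappa)^j\|\Wt(0)\|,\ 2r_*\},
\]
and twice this bound holds on $[jT_e,(j+1)T_e]$. This proves \eqref{eq:exp}. \hfill$\blacksquare$

For $\epsilon=0$, the policy $\hat u(\cdot,\Wh)$ therefore converges to the optimal one exponentially and uniformly on $\Omega$. The initial policy may be destabilizing, and no projection of the weights is used. Only two values of $\delta$ in Assumption \ref{as:cov} enter the proof.

\subsection{Necessity of the two update directions}
Fix $\gamma$ and $N$. A problem is called \emph{exact} if Assumptions \ref{as:reg} and \ref{as:ide} hold with $L\equiv0$ and $\epsilon=0$. Take $T=0$. Any map $\Phi:\R\times\R^N\times\R^N\to\R^N$ defines a memoryless law
\begin{equation}
\dot{\Wh}=\int_{e\le0}\Phi(e,\vt,\sigma)\,d\mu_t+\kappa\int_{e>0}\Phi(e,\vt,\sigma)\,d\mu_t .
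\label{eq:gen}
\end{equation}
The factor $\kappa\in(0,1]$ is an optional attenuation, and $\kappa=1$ leaves the law unchanged.

The map $\Phi$ is called \emph{regular} if it is continuous, vanishes for $e=0$, and satisfies
\begin{equation}
e\,\vt^T\Phi(e,\vt,-\gamma\vt)>0\quad\text{for }e\ne0,\ \vt\ne0 .
\label{eq:cor}
\end{equation}
At a \emph{rest point}, meaning a state where $F=0$ and $G=0$, the regressor is $-\gamma\vt$. So \eqref{eq:cor} says only that the law reduces the error there. Regular maps include gradient descent $-e\sigma$, TD learning $e\vt$, and the mixtures of \cite{bai}. They also include the instantaneous form of the variable gain term of \cite{mis},
\begin{equation}
\Phi=-\alpha|e|^{q_2}\frac{e\,\sigma}{(1+\sigma^T\sigma)^2}.
\label{eq:vg}
\end{equation}

The map $\Phi$ is called \emph{convergent} if the following holds for every exact problem, every coverage profile and all $0<r_1<r_0$. There is $\kappa\in(0,1]$ such that, for all data with that profile, every solution of \eqref{eq:gen} with $\|\Wt(0)\|\le r_0$ exists for all time and has $\limsup_{t\to\infty}\|\Wt(t)\|\le r_1$. In other words, the residual set can be made arbitrarily small.

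\begin{theorem}\label{th:uni}
Let $\Phi$ be regular.

(a) If $N\ge3$ and $\Phi$ is convergent, there are a constant matrix $\Gamma=\Gamma^T\succ0$ and a scalar function $k\ge0$ such that
\begin{equation}
\Phi(e,\vt,\sigma)=\begin{cases}k(e,\vt,\sigma)\,\Gamma\sigma,&e<0,\\ k(e,\vt,\sigma)\,\Gamma\vt,&e>0.\end{cases}
\label{eq:form}
\end{equation}

(b) Conversely, for any $N$, if $\Phi$ has this form and is nonzero whenever $e$, $\vt$ and $\sigma$ are all nonzero, then $\Phi$ is convergent.
\end{theorem}

Part (a) rests on a construction of plants with prescribed signals and on a geometric lemma.

\begin{lemma}\label{le:rea}
Let $w\ne0$, and let finitely many triples $(e_i,\vt_i,\sigma_i)$ satisfy $w^T\sigma_i<e_i$ and $w^T(\sigma_i+\gamma\vt_i)\ne0$. There are an exact problem with $W=0$ and states $z_i$ at which the signals for $\Wh=w$ are these triples. If all $e_i>0$ and all $w^T\vt_i<0$, it can be arranged that $e(\cdot,w)>0$ on all of $\Omega$.
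\end{lemma}

\begin{proof}
Take $Q=0$ and one input with $u_m=1$, so that $e(\cdot,0)=0$. For large $R$ there are $u_i\in(0,1)$ with $U(u_i)=e_i-w^T\sigma_i$. For each $i$ take a copy of $[-1,1]$ with coordinate $\zeta$, and on it put
\[
\dot\zeta=\rho\,(F_i+G_iu),\quad\rho=1-\zeta^2,\quad\vt=\vt_i+\zeta\xi_i,
\]
where $\xi_i=\lambda(\sigma_i+\gamma\vt_i)$, $\lambda>0$, and
\[
G_i=-U'(u_i)/(w^T\xi_i),\qquad F_i=1/\lambda-G_iu_i .
\]
Add $N$ rest points whose feature vectors form a basis and satisfy $w^T\vt<0$. Place these pieces disjointly on the real line, each with a constant reference at its center, and extend $f$, $g$ and $\vt$ smoothly. The resulting set $\Omega$ is compact and invariant under every input.

At $\zeta=0$ the minimizer in \eqref{eq:err} is $u_i$, so the regressor is $\sigma_i$ and the error is $e_i$. The function $\min_u[U(u)+\rho\,w^T\xi_i(F_i+G_iu)]$ is concave in $\rho$. It equals $0$ at $\rho=0$ and $e_i+\gamma w^T\vt_i$ at $\rho=1$. Therefore
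\[
e(\zeta,w)\ge\rho e_i-(1-\rho)\gamma w^T\vt_i-\gamma|w^T\xi_i| .
\]
Under the extra hypotheses this is positive for small $\lambda$. At the rest points the error is $-\gamma w^T\vt>0$.
\end{proof}

The next lemma is close in spirit to the Blaschke--Kakutani characterization of ellipsoids. It uses two classical results. By the Borsuk--Ulam theorem, there is no continuous odd map from a sphere to a sphere of lower dimension. By the fundamental theorem of projective geometry \cite[Ch.~II]{art}, for $N\ge3$, a bijection of the set of lines through $0$ in $\R^N$ that sends coplanar lines to coplanar lines is induced by an invertible matrix. Below, lines and planes are linear subspaces.

\begin{lemma}\label{le:geo}
Let $N\ge3$, and let $\phi:\R^N\setminus\{0\}\to\R^N$ be continuous with $v^T\phi(v)>0$. Suppose that for every $w\ne0$ there is a unit vector $y$ such that
\begin{equation}
w^Tv<0\ \Longrightarrow\ y^T\phi(v)\le0 .
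\label{eq:half}
\end{equation}
Then $y=y(w)$ is unique, and $y(w)=Bw/\|Bw\|$ for an invertible matrix $B$.
\end{lemma}

\begin{proof}
By continuity, the conclusion of \eqref{eq:half} also holds when $w^Tv=0$. On the unit sphere, $\phi/\|\phi\|$ is homotopic to the identity and is therefore onto. So if $y$ serves for $w$ and $y'$ for $-w$, every vector has a nonpositive inner product with $y$ or with $y'$. Testing $y+y'$ gives $y'=-y$. Thus $y(w)$ is unique, odd and invariant under positive scaling. Its graph is closed, so it is continuous. Moreover, $w^Tv=0$ implies $y(w)^T\phi(v)=0$.

Let $P$ be a plane. The vectors $\phi(v)$, $v\in P^\perp\setminus\{0\}$, span a space of dimension at least $N-2$, because no nonzero $v\in P^\perp$ is orthogonal to all of them. They are orthogonal to $y(P)$. So $y$ maps each plane into a plane.

Next, $y$ is injective on lines. Otherwise $y(w_1)=y(w_2)=y_0$ for independent $w_1,w_2$. By \eqref{eq:half} and uniqueness, $y=y_0$ on the segment $[w_1,w_2]$. Let $E$ be a three-dimensional subspace containing it. By Borsuk--Ulam, $y(E)$ lies in no plane, so there are $w_3,w_4\in E$ with $y_0,y(w_3),y(w_4)$ independent. The plane $P=\mathrm{span}(w_3,w_4)$ is mapped into a plane $P'$ with $y_0\notin P'$.

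Fix $a\in P$ outside the line $P\cap\mathrm{span}(w_1,w_2)$. By connectedness, the segment from $a$ to $(w_1+w_2)/2$ has an interior point $b$ with $y(b)\notin P'\cup\{\pm y_0\}$. In the basis $b,w_1,w_2$ of $E$, the last two coordinates of $a$ are negative. So every $a'\in P$ near $a$ lies in $\mathrm{span}(b,w)$ for some $w\in[w_1,w_2]$. Hence $y(a')$ lies in $\mathrm{span}(y(b),y_0)\cap P'$, which is one fixed line. Thus $y$ is locally constant on $P$ outside a line. By continuity it is constant on $P\setminus\{0\}$, which contradicts oddness.

Finally, $y$ is onto the sphere. Otherwise it would miss two antipodal points, and projection to the equator would contradict Borsuk--Ulam. The fundamental theorem gives $y(w)=\pm Bw/\|Bw\|$. The sign is constant by continuity and is absorbed into $B$.
\end{proof}

\emph{Proof of Theorem \ref{th:uni}:}
For (b), the change of variables $\vt\to\Gamma^{1/2}\vt$, $\Wh\to\Gamma^{-1/2}\Wh$ reduces to $\Gamma=I$. Let $p$ and $q$ equal $\Phi$ on negative and on positive errors respectively, and zero elsewhere. Let $\mathcal R$ be a compact interval in $(0,\infty)$, so that all signals range over a compact set.

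The norm bounds in (P1) follow from continuity and $\Phi(0,\cdot,\cdot)=0$. The bound on $\Wt^Tp$ follows from \eqref{eq:san} and the boundedness of $\sigma$. The bound on $\Wt^Tq$ holds because this quantity is continuous, and is nonpositive where $\tilde V\le0$. Under the premises of (P2) or (P3), \eqref{eq:san} shows that $e$, $\vt$ and $\sigma$ are bounded away from zero, with $e>0$ in the second case. Compactness then gives both properties. Apply Lemma \ref{le:des} with $\mathcal R=[r_1/4,r_0]$ and iterate as before. This gives $\limsup\|\Wt\|\le r_1$.

For (a), note that all data satisfying $\mu_t\ge\lambda\mu^0$, for a fixed $\lambda>0$ and a fixed probability measure $\mu^0$ of full support, share one coverage profile. Each step below obtains a contradiction by finding such data, for every $\kappa\in(0,1]$, with a solution that stays in a fixed compact set not containing $W=0$.

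\textbf{Step 1}: \emph{the updates lie in half-spaces.} Fix $w\ne0$ and consider
\begin{align*}
\mathcal D_1(w)&=\{\Phi(e,\vt,\sigma):e<0,\ w^T\sigma<0\},\\
\mathcal D_2(w)&=\{\Phi(e,\vt,\sigma):e>0,\ w^T\vt<0\}.
\end{align*}
Suppose that one of these sets lies in no closed half-space bounded by a hyperplane through $0$. By compactness of the sphere, it contains finitely many $d_i=\Phi(e_i,\vt_i,\sigma_i)$ whose convex hull has $0$ in its interior. After a small perturbation of the $\sigma_i$, also $w^T(\sigma_i+\gamma\vt_i)\ne0$. Multiply $w$ by a large positive number in the case of $\mathcal D_1$, and by a small one in the case of $\mathcal D_2$. Then $w^T\sigma_i<e_i$, and Lemma \ref{le:rea} applies.

Take the constant data
\[
\mu=\lambda\mu^0+(1-\lambda)\textstyle\sum_i\lambda_i\delta_{z_i}
\]
with convex weights $\lambda_i$. For $\mathcal D_1$, the contribution of $\mu^0$ to \eqref{eq:gen} at $\Wh=w$ is bounded uniformly in $\kappa$. So for one small $\lambda$ and every $\kappa$, the $\lambda_i$ can be chosen to cancel it. For $\mathcal D_2$, all errors are positive, so $\kappa$ is a common factor and the same argument applies. In both cases $w$ is an equilibrium, a contradiction.

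\textbf{Step 2}: \emph{the directions are linear.} By Step 1 and \eqref{eq:cor}, Lemma \ref{le:geo} applies to $\phi(v)=\Phi(-1,-v/\gamma,v)$. By uniqueness, the half-space containing $\mathcal D_1(w)$ is $\{d:d^TBw\le0\}$. Let $d=\Phi(e,\vt,\sigma)$ with $e<0$ and $\sigma\ne0$. Then $w^TB^Td\le0$ whenever $w^T\sigma<0$. So $d$ is a nonnegative multiple of $\Gamma_1\sigma$, where $\Gamma_1=B^{-T}$. For $\sigma=0$, continuity gives $d=0$.

The same argument with $\phi(v)=\Phi(1,v,-\gamma v)$ shows that, for $e>0$, the update is a nonnegative multiple of $\Gamma_2\vt$ for a constant matrix $\Gamma_2$. By \eqref{eq:cor}, $v^T\Gamma_jv>0$ for $v\ne0$ and $j=1,2$.

The remaining steps use problems consisting of finitely many rest points, with $Q=0$. At such a point with regressor $v$, the error is $w^Tv$. If it is nonzero, the multiple above is strictly positive by \eqref{eq:cor}. Note also that a vector $v$ with $w^Tv<0$ is the sum of $N$ independent vectors with the same property.

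\textbf{Step 3}: \emph{$\Gamma_1$ is symmetric.} Write $\Gamma_1^{-1}=A_s+A_a$, with $A_s\succ0$ symmetric and $A_a$ skew. If $A_a\ne0$, choose $A_s$-orthonormal $\xi_1,\xi_2$ with $\xi_1^TA_a\xi_2<0$. Put
\[
w(s)=\xi_1\cos s+\xi_2\sin s,\qquad v(s)=\Gamma_1^{-1}w'(s).
\]
Then $w(s)^Tv(s)=\xi_1^TA_a\xi_2<0$. By compactness, the circle of parameters $s$ is covered by finitely many closed arcs with the following property. Each arc has a basis $v_1,\dots,v_N$ such that, on the arc, $w(s)^Tv_i<0$ and $v(s)$ has positive coordinates. Take one rest point with each of these vectors as its regressor.

Let $b_\kappa(s)$ be the right side of \eqref{eq:gen} at $w(s)$ for the uniform measure $\mu^0$. It is bounded uniformly in $s$ and $\kappa$. Take $\nu>0$ small and then $\lambda>0$ much smaller. On each arc, $\nu w'(s)-\lambda b_\kappa(s)$ is a positive combination of the $N$ updates belonging to that arc, with total weight at most $1/2$. Add these weights to $\lambda\mu^0$, with $s=\nu t$. For these data $w(\nu t)$ is a periodic solution, a contradiction.

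\textbf{Step 4}: \emph{$\Gamma_2$ is a multiple of $\Gamma_1$.} Otherwise there is $v_0$ such that $v_0$ and $\vt_0=-\Gamma_2^{-1}\Gamma_1v_0$ are independent. Choose $w_0$ with $w_0^Tv_0=0$ and $w_0^T\vt_0<0$. Write $\vt_0=\sum_{i=1}^N\vt_i$ with independent $\vt_i$ and $w_0^T\vt_i<0$. Take $N$ rest points with features $\vt_i$, and one more with regressor $v_0$.

Consider the weights $w_0-sv_0$ for $0\le s\le s_0$, with $s_0$ small. The first $N$ points have positive errors and updates $k_i(s)\Gamma_2\vt_i$, with $k_i$ continuous and positive. The last has error $-s\|v_0\|^2$ and update $k_0(s)\Gamma_1v_0$, with $k_0$ continuous, $k_0(0)=0$ and $k_0(s_0)>0$.

Give the last point mass $1/2$ and the others masses $\nu/k_i(s)$. Here $\nu>0$ is fixed, and so small that the total mass is at most one and $2\nu\le k_0(s_0)$. All masses are bounded below independently of $s$. The right side of \eqref{eq:gen} is $(k_0(s)/2-\kappa\nu)\Gamma_1v_0$. For every $\kappa\in(0,1]$ it vanishes at some $s\in[0,s_0]$. This is an equilibrium of norm at least $\|w_0\|$, a contradiction.

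The multiple is positive by Step 2, so \eqref{eq:form} holds with $\Gamma=\Gamma_1$. \hfill$\blacksquare$

Theorem \ref{th:uni} separates the roles of gain and direction. The directions decide whether a regular law can be convergent. Once they are right, any positive gain that keeps the law regular will do, including the gain of \eqref{eq:vg}.

Part (a) concerns convergence for all covering data, including replayed and off-policy data. It does not cover discontinuous laws, laws with memory, or laws that use further signals, such as the stabilizing and robustifying terms of \cite{mis}.

\section{Examples and discrete-time result}\label{sec:res}
\subsection{Examples}\label{sec:ex}
Gradient descent can fail from a whole half-line of initial weights. Take
\[
\dot z=\rho\,(0.8+u),\quad\rho=1-z^2,\quad\Omega=[-1,1],
\]
with $u_m=1$, $R=1/2$, $Q=0$, $\gamma=0.01$, $T=0$ and $\vt=z-2$. The problem is exact with $W=0$, and
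\[
e(z,\Wh)=0.8\rho\Wh-\log\cosh(\rho\Wh)+0.01\,\Wh(2-z).
\]
Since $\log\cosh2<1.6$, convexity gives $e(z,2)>0$ on $\Omega$. But $\sigma(0,2)=0.82-\tanh2<0$. So at $z=0$ and $\Wh=2$, gradient descent with any positive continuous gain increases $\Wh$. This includes \eqref{eq:vg}.

Let the data put enough mass at $z=0$ and spread the rest uniformly. Then $[2,\infty)$ is forward invariant for that law, whatever $\kappa$ is. On the same data, \eqref{eq:law} with small $\kappa$ converges to $0$ exponentially from every initial weight.

Coverage cannot be replaced by persistent excitation of the regressor. Apply Lemma \ref{le:rea} with $e_i=0$, $\vt_i=0$ and a basis $\sigma_1,\dots,\sigma_N$ satisfying $w^T\sigma_i<0$. Data that cycle through the $z_i$ give a persistently exciting regressor at $\Wh=w$. Yet the error is zero on these data, so every regular law stays at $w\ne W$.

\subsection{An explicit rate in discrete time}
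Consider a deterministic system $z'=f(z,u)$ with a finite input set, a bounded stage cost $\ell$ and a discount factor $\beta\in(0,1)$. All maps are measurable. Suppose that the optimal action-value function is $W^T\vt(z,u)$, with $\|\vt\|\le1$.

Pairs $(z,u)$ are drawn independently from a distribution $\mu$, and $\ell$ and $z'$ are observed. For a stationary deterministic policy $\pi$, let $(P_\pi h)(z,u)=h(z',\pi(z'))$. Assume a concentrability bound of the kind used in \cite{mun}:
\[
(1-\beta)\sum_{j\ge0}\beta^j\mu P_\pi^j\le C_\mu\,\mu\quad\text{for all }\pi .
\]
Put $K=\sqrt{C_\mu}/(1-\beta)$, so that $K\ge1$. Let $u'$ minimize $\Wh_n^T\vt(z',\cdot)$, with ties broken in a fixed order. With $\sigma=\beta\vt(z',u')-\vt(z,u)$ and $e=\ell+\Wh_n^T\sigma$, the law is
\begin{equation}
\Wh_{n+1}=\Wh_n+\frac14e_-\sigma+\frac1{16K^2}e_+\vt(z,u).
\label{eq:dt}
\end{equation}

\begin{theorem}\label{th:dt}
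Under these assumptions, for every $\Wh_0$,
\[
\sum_{n\ge0}\mathbb E\|\Wt_n^T\vt\|_\mu^2\le16K^4\|\Wt_0\|^2,
\]
where $\|\cdot\|_\mu$ is the $L^2(\mu)$ norm. If $\int\vt\vt^Td\mu\succeq\lambda I$ with $\lambda>0$, then
\[
\mathbb E\|\Wt_n\|^2\le\Big(1-\frac{\lambda}{16K^4}\Big)^n\|\Wt_0\|^2 .
\]
\end{theorem}

\begin{proof}
Condition on $\Wh_n$. Put $h=\Wt_n^T\vt$, and let $\pi$ and $*$ denote the current greedy policy and an optimal policy. As in \eqref{eq:san},
\[
\Wt_n^T\sigma=\beta P_\pi h-h\le e\le\beta P_*h-h .
\]
With $\mathcal S_\pi=\sum_{j\ge0}\beta^jP_\pi^j$, iteration gives
\[
-\mathcal S_\pi e_+\le h\le-e_++\mathcal S_*e_- .
\]
By Jensen's inequality and concentrability, each $\mathcal S_\pi$ has norm at most $K$ on $L^2(\mu)$. Put $E_\pm=\|e_\pm\|_\mu$. Then
\[
\|h\|_\mu^2\le K^2(E_+^2+E_-^2),\quad\int e_+h\,d\mu\le-E_+^2+KE_+E_- .
\]
Let $a=1/(16K^2)$. Since $\|\sigma\|\le2$ and $e_+e_-=0$, the expected increment of $\|\Wt_n\|^2$ is at most
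\[
-\tfrac14E_-^2-(2a-a^2)E_+^2+2aKE_+E_- .
\]
The last term is at most $\frac a2E_+^2+\frac18E_-^2$. So the increment is at most $-a(E_+^2+E_-^2)\le-\|h\|_\mu^2/(16K^4)$. Summing gives the first claim. The bound $\|h\|_\mu^2\ge\lambda\|\Wt_n\|^2$ gives the second.
\end{proof}

The law \eqref{eq:dt} stores one weight vector and uses constant step sizes, and the first bound does not involve $N$. Unlike the bounds for fitted value iteration in \cite{mun}, it does not require the critic class to be nearly closed under the Bellman operator.

\section{Conclusion}\label{sec:con}
For deterministic discounted problems with a linearly parametrized critic and covering data, a gradient step on negative HJB errors combined with a slower TD step on positive errors converges from every initial weight. Under Assumptions \ref{as:reg}--\ref{as:cov} and with a short reinforcement interval, the convergence is exponential and the residual set is proportional to the approximation error. With at least three neurons, these are the only directions, up to a change of metric, that a regular memoryless law can use if it is to converge for all such data. The admissible ratio of the two rates depends on the plant and on the coverage. Its online selection and the treatment of process noise remain open.

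\end{document}
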